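\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\rx}{r_{\mathrm{x}}}
\newcommand{\rxb}{r_{\mathrm{x}^b}}

\title{\bf A Short Proof of Rank Estimation Consistency for the Stability Approach to Reduced-Rank Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In reduced-rank regression, the estimated rank of the coefficient matrix depends on a tuning parameter. The StARS-RRR method of Wen, Wang and Jiang selects the first value on a grid at which the ranks estimated from subsamples have a small sample variance. Their main theorem bounds the probability of recovering the true rank. Its proof analyzes the population variance of the estimated rank, derives an exponential concentration inequality for the sample variance, and takes union bounds over the grid. In this paper, we give a proof that needs none of these steps. Counting pairs of subsamples shows that three empirical proportions control where the search stops, and Chebyshev's inequality controls the proportions. The resulting bound does not depend on the size of the grid, and it implies the original bound with the original constants. We also make explicit two conditions that the original proof uses, and show that the theorem is false if either is omitted.
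\end{abstract}

\section{Introduction}

Reduced-rank regression \citep{anderson1951} explains a vector of responses by a few linear combinations of the predictors. The number of combinations is the rank of the coefficient matrix, and it usually has to be estimated. The rank penalty of \citet{bunea2011} and the adaptive nuclear norm penalty of \citet{chen2013} both do so by counting the singular values of the least squares fit that exceed a threshold. Both recover the rank when the threshold separates the signal from the noise, so the remaining problem is to find such a threshold from the data. \citet{bing2019} gave an iterative procedure for selecting the rank without knowing the noise level.

Stability approaches choose a model by comparing its fits on many subsamples. \citet{meinshausen2010} and \citet{shah2013} developed this idea for variable selection, and \citet{liu2010} used it to tune graphical models with a method called StARS. In low-rank problems, \citet{taeb2020} and \citet{lee2024} studied the stability of estimated subspaces. \citet{wen2022} proposed StARS-RRR, which measures instability by the sample variance of the estimated rank. Their main result, Theorem 3.3, is a finite sample lower bound on the probability of recovering the rank, together with the consistency that follows from it.

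The only earlier proof of this theorem that we know is the original one, which follows the plan of \citet{liu2010}. It first bounds the population variance of the estimated rank from above and below, the lower bound coming from a covariance expansion. It then proves that the sample variance concentrates around the population variance, by three applications of Hoeffding's exponential inequality for U-statistics. Finally, it takes two union bounds over the grid.

In this article, we work with the sample variance directly. The proof rests on three observations. First, the sample variance is an average over pairs of subsamples, so it is bounded on both sides by simple functions of the proportions of subsamples with a wrong rank. Second, the estimated rank is monotone in the tuning parameter, so three proportions suffice for the whole grid. Third, exponential concentration is unnecessary: whenever the original bound is informative, the error from Chebyshev's inequality is absorbed by a term that the bound already contains. Beyond elementary probability, we use only Weyl's inequality and the standard tail bound for the norm of a Gaussian matrix, both of which the original proof also needs.

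Several ingredients have earlier sources. \citet{liu2010} interpreted instability as disagreement between pairs of subsamples. \citet{wen2022} introduced the quantiles of the first noise singular value, and used the event of overestimation to bound the population variance from below. \citet{meinshausen2010} and \citet{shah2013} applied Markov's inequality to subsample proportions in order to control false selections.

\section{Methodology and Algorithm}

\subsection{Adaptive nuclear norm penalization}

Let the observations $(X_i,Y_i)$, $i=1,\ldots,n$, form the rows of $X\in\mathbb{R}^{n\times p}$ and $Y\in\mathbb{R}^{n\times q}$. The model is
\[
Y=XC+E,\qquad \operatorname{rank}(C)=r^\ast .
\]
Write $d_j(M)$ for the $j$th largest singular value of a matrix $M$, with $d_0(M)=\infty$ and $d_j(M)=0$ for $j>\operatorname{rank}(M)$. Let $P$ be the orthogonal projection onto the column space of $X$. For a fixed $\gamma\ge0$ and a tuning parameter $\lambda>0$, the method of \citet{chen2013} estimates the rank by
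\begin{equation}\label{eq:rank}
\hat r_\lambda=\max\{j\ge 0: d_j(PY)^{\gamma+1}>\lambda\}.
\end{equation}
This formula is all that we use about the estimator. In particular, $\hat r_\lambda$ is nonincreasing in $\lambda$. The case $\gamma=0$ covers the estimator of \citet{bunea2011}, up to a reparametrization.

\subsection{StARS-RRR}

Fix $1<b<n$, and identify a subsample with a subset of $\{1,\ldots,n\}$ of size $b$. Draw $N\ge2$ subsamples $S_1,\ldots,S_N$ uniformly at random from the $\binom nb$ possible ones, independently of the data. The draws may be independent, or they may be required to be distinct. The second scheme includes \emph{complete subsampling}, where $N=\binom nb$.

Let $\hat r_\lambda(S)$ be the rank \eqref{eq:rank} computed from the subsample $S$. The instability $\hat D(\lambda)$ is the sample variance of $\hat r_\lambda(S_1),\ldots,\hat r_\lambda(S_N)$. We write it in its pairwise form,
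\begin{equation}\label{eq:D}
\hat D(\lambda)=\frac{1}{N(N-1)}\sum_{i<j}\{\hat r_\lambda(S_i)-\hat r_\lambda(S_j)\}^2 .
\end{equation}
Given a nonrandom grid $\Lambda=\{\lambda_1<\cdots<\lambda_K\}$ of positive numbers and a threshold $\eta$, StARS-RRR selects
\[
\hat\lambda=\min\{\lambda\in\Lambda:\hat D(\lambda)\le\eta\}.
\]
\citet{wen2022} state the rule with the running minimum of $\hat D$, which gives the same $\hat\lambda$. If no grid point qualifies, we count the rank as wrongly estimated.

\section{Rank Estimation Consistency}

In this section, we state a bound that is free of $K$, and then the theorem of \citet{wen2022}, which follows from it. The proofs are in Appendix~\ref{app:proofs}.

Let $(X^b,Y^b)$ be the subsample on which the rank is finally estimated, and let $P^b$, $E^b$ and $\hat r^b_\lambda$ be its projection, error matrix and estimated rank. In \citet{wen2022}, the observations are independent and identically distributed, and this subsample consists of the first $b$ of them. We need only that the observations are independent and that $(X^b,Y^b)$ has the distribution of a uniformly drawn subsample. As in their bound, the ranks $\rx$ of $X$ and $\rxb\ge1$ of $X^b$ are treated as nonrandom. Write $u\wedge v=\min(u,v)$, fix $\theta>0$, and put
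\[
m=\rxb\wedge q,\qquad s=\sqrt{\rxb}+\sqrt q,\qquad \varepsilon=\exp(-\theta^2s^2/8),\qquad \rho=\frac{2b}{n}+\frac1N .
\]

\begin{assumption}\label{as:noise}
The entries of $E$ are independent $N(0,\sigma^2)$ variables, independent of $X$.
\end{assumption}

\begin{assumption}\label{as:signal}
With probability at least $1-\varepsilon$, we have $d_{r^\ast}(X^bC)\ge2(1+\theta)\sigma s$.
\end{assumption}

These are Assumptions 1 and 2 of \citet{wen2022}, except that we allow the second to fail with a small probability, as is natural for a random design. Their third assumption, $r^\ast\le m$, follows from the second.

Overestimation is governed by a single random variable, $T=d_{r^\ast+1}(P^bY^b)^{\gamma+1}$. Indeed, by \eqref{eq:rank},
\begin{equation}\label{eq:over}
\hat r^b_\lambda>r^\ast\quad\text{if and only if}\quad T>\lambda .
\end{equation}
For $0<u<1$, the quantile $Q(u)=\inf\{t:\PP(T\le t)\ge u\}$ satisfies
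\begin{equation}\label{eq:quant}
\PP\{T\le Q(u)\}\ge u,\qquad \PP\{T\ge Q(u)\}\ge1-u .
\end{equation}
Given $\delta\in(0,1/2)$, define
\[
\lambda_l=Q(\delta),\qquad \lambda_h=Q(1-\varepsilon),\qquad \lambda_u=\{(1+3\theta/2)\sigma s\}^{\gamma+1}.
\]
These are the values used by \citet{wen2022}, who construct $\lambda_l$ and $\lambda_h$ in their Lemma 2. We check in Lemma~\ref{lem:gauss} that $\lambda_h\le\lambda_u$.

\begin{theorem}\label{thm:free}
Let Assumptions \ref{as:noise} and \ref{as:signal} hold, let $32m^2\varepsilon\le\delta<1/2$, and set $\eta=\delta(1-\delta)/2$. Suppose that $\lambda_1\ge\lambda_l$ and that $\Lambda$ contains a point of $[\lambda_h,\lambda_u]$. Then
\begin{equation}\label{eq:free}
\PP(\hat r^b_{\hat\lambda}\ne r^\ast)\le\frac{3\delta}{4}+2\varepsilon+\frac{24\rho+12m^2(\rho\wedge\varepsilon)}{\delta}.
\end{equation}
\end{theorem}

The three terms of \eqref{eq:free} bound, in order, the probabilities of overestimation, of underestimation, and of the search failing to stop in the intended interval. When $N\ge n/b$ and $n\delta^2\ge432m^2b$, the last term is at most $\delta/4$, so the error probability is at most $\delta+2\varepsilon$. For smaller $n\delta^2$, the original bound is trivial. This gives the main theorem.

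\begin{theorem}[Theorem 3.3 of \citealp{wen2022}]\label{thm:main}
Let the conditions of Theorem~\ref{thm:free} hold. Suppose that subsampling is complete or, more generally, that $N\ge n/b$. Then
\begin{equation}\label{eq:main}
\PP(\hat r^b_{\hat\lambda}=r^\ast)\ge1-K\delta-2K\varepsilon-6K\exp\left\{-\frac{n\delta^2}{10368\,(\rx\wedge q)^4\,b}\right\}.
\end{equation}
Moreover, suppose that $m^2\varepsilon=o(n^{-\alpha})$ and $(\rx\wedge q)^4b/n=o(n^{-\beta})$ as $n\to\infty$, for some $\alpha,\beta>0$. Then $\delta=n^{-(\alpha\wedge\beta)/2}$ lies in the permitted range for large $n$, and with this choice $\PP(\hat r^b_{\hat\lambda}=r^\ast)\to1$.
\end{theorem}

Two conditions in Theorem~\ref{thm:main} are not printed in the original statement, although the original proof relies on both. The first is that the grid meets $[\lambda_h,\lambda_u]$, which is used there to conclude that $\hat\lambda\le\lambda_u$. The second concerns $N$. The original proof treats averages over the subsamples as U-statistics, which amounts to complete subsampling. Since $\binom nb\ge n$, our condition $N\ge n/b$ is weaker. Appendix~\ref{app:examples} shows that both conclusions of the theorem can fail if either condition is omitted. Theorem~\ref{thm:free} remains valid for every $N\ge2$.

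On the other hand, the original statement requires $\delta\ge48m^2/(N-1)$, and its asymptotic part requires $K$ to be fixed. Neither requirement is used here.

\section{Discussion}

In this article, we derived the rank estimation consistency of StARS-RRR from a count of pairs and a second moment bound. The same argument gives more than the original theorem. Since \eqref{eq:free} does not involve $K$, the grid may be arbitrarily fine. The growth condition on $(\rx\wedge q)^4b/n$ can also be removed. If $b/n\to0$, $N\to\infty$ and $\rxb+q\to\infty$, then $\rho+m^2\varepsilon\to0$, and \eqref{eq:free} tends to zero for $\delta=(\rho+m^2\varepsilon)^{1/2}$. Finally, the observations need not be identically distributed. A fixed design is therefore covered when the final subsample is drawn uniformly at random.

Some limitations of the original theorem remain. The conditions on the grid involve unknown quantities. The conclusion concerns a fit on $b$ observations rather than on the full data. The bounds are informative only when $b/n$ is small, so they do not explain the good performance that \citet{wen2022} report for $b=0.7n$.

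\appendix
\numberwithin{equation}{section}

\section{Technical Proofs}\label{app:proofs}

Throughout, a \emph{proportion} is a fraction of the $N$ subsamples $S_1,\ldots,S_N$, and $T(S)$ is the variable $T$ computed from the subsample $S$.

\subsection{Lemmas}

\begin{lemma}\label{lem:pairs}
Fix $\lambda$. Let $v$ be the proportion with $\hat r_\lambda(S)>r^\ast$, and let $w$ be the proportion with $\hat r_\lambda(S)\ne r^\ast$. Then $v(1-v)\le\hat D(\lambda)\le m^2w$.
\end{lemma}

\begin{proof}
The ranks are integers between $0$ and $m$. In the sum in \eqref{eq:D}, there are $N^2v(1-v)$ pairs in which exactly one rank exceeds $r^\ast$, and each contributes at least $1$. A pair contributes only if one of its ranks differs from $r^\ast$. There are at most $Nw(N-1)$ such pairs, and each contributes at most $m^2$.
\end{proof}

The next lemma combines the block averaging of \citet{hoeffding1963} with the variance decomposition for incomplete U-statistics \citep{blom1976}.

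\begin{lemma}\label{lem:var}
Consider a fixed property of the data in a subsample, which $(X^b,Y^b)$ has with probability $\mu$. The proportion $U$ with this property satisfies $\EE U=\mu$ and $\var(U)\le\rho\mu$.
\end{lemma}

\begin{proof}
Let $V$ be the fraction of all $\binom nb$ subsamples with the property, so that $\EE V=\mu$. Given the data, $NU$ is binomial or hypergeometric, with mean $NV$ and variance at most $NV$. Hence $\EE U=\mu$ and $\var(U)\le\var(V)+\mu/N$.

Let $k=\lfloor n/b\rfloor\ge n/(2b)$. For each ordering $\pi$ of $\{1,\ldots,n\}$, cut the first $kb$ indices into $k$ consecutive blocks of size $b$, and let $V_\pi$ be the fraction of these blocks with the property. This is a mean of $k$ independent indicators, so $\var(V_\pi)\le\EE V_\pi/k$. By symmetry, $V$ is the average of the $V_\pi$ over all orderings. Convexity of the variance now gives $\var(V)\le\mu/k\le2b\mu/n$.
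\end{proof}

The last lemma is the usual comparison of signal and noise, as in \citet{bunea2011}, \citet{chen2013} and \citet{wen2022}. It uses two textbook facts. One is Weyl's inequality, $|d_j(A+B)-d_j(A)|\le d_1(B)$ for $j\ge 1$. The other is that an $r\times q$ matrix $G$ of independent standard normal entries satisfies
\begin{equation}\label{eq:gauss}
\PP\{d_1(G)\ge\sqrt r+\sqrt q+t\}\le e^{-t^2/2},\qquad t>0;
\end{equation}
see \citet[Theorem II.13]{davidson2001}.

\begin{lemma}\label{lem:gauss}
Under Assumptions \ref{as:noise} and \ref{as:signal}, we have $\lambda_h\le\lambda_u$ and $\PP(\hat r^b_{\lambda_u}<r^\ast)\le2\varepsilon$.
\end{lemma}

\begin{proof}
We have $P^bY^b=X^bC+P^bE^b$. Condition on $X^b$ and write $P^b=HH^T$, where $H$ has $\rxb$ orthonormal columns. Then $d_1(P^bE^b)=d_1(H^TE^b)$, and $H^TE^b/\sigma$ has independent standard normal entries. By \eqref{eq:gauss} with $t=\theta s/2$, the event $d_1(P^bE^b)<(1+\theta/2)\sigma s$ has probability at least $1-\varepsilon$.

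On this event, Weyl's inequality and $d_{r^\ast+1}(X^bC)=0$ give $T<\lambda_u$. Thus $\lambda_h\le\lambda_u$. If the inequality in Assumption~\ref{as:signal} also holds, Weyl's inequality gives $d_{r^\ast}(P^bY^b)>(1+3\theta/2)\sigma s$, that is, $\hat r^b_{\lambda_u}\ge r^\ast$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

Fix $\lambda_\ast\in\Lambda\cap[\lambda_h,\lambda_u]$ and let $\tau=Q(1-3\delta/4)$. Let $U_1$, $U_2$ and $U_3$ be the proportions with
\[
T(S)\le\lambda_1,\qquad T(S)\ge\tau,\qquad \hat r_{\lambda_\ast}(S)\ne r^\ast,
\]
respectively, and let $\mu_1,\mu_2,\mu_3$ be their means. By \eqref{eq:quant}, $\mu_1\ge\delta$ and $\mu_2\ge3\delta/4$. By \eqref{eq:over}, \eqref{eq:quant} and Lemma~\ref{lem:gauss},
\[
\mu_3\le\PP(T>\lambda_h)+\PP(\hat r^b_{\lambda_u}<r^\ast)\le3\varepsilon\le\frac{\delta}{8m^2}.
\]
Consider the event
\[
\mathcal A=\left\{U_1\ge\frac\delta2,\quad U_2\ge\frac\delta2,\quad U_3\le\frac{\delta}{4m^2}\right\}.
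\]

First, we bound the probability that $\mathcal A$ fails. Lemma~\ref{lem:var} and Chebyshev's inequality give
\begin{align*}
\PP\left(U_i<\frac\delta2\right)&\le\frac{\rho\mu_i}{(\mu_i/3)^2}\le\frac{12\rho}{\delta},\qquad i=1,2,\\
\PP\left(U_3>\frac{\delta}{4m^2}\right)&\le\frac{\rho\mu_3}{\{\delta/(8m^2)\}^2}\le\frac{8m^2\rho}{\delta}.
\end{align*}
By Markov's inequality, the last probability is also at most $12m^2\varepsilon/\delta$. Hence $\PP(\mathcal A^c)$ is at most the last term of \eqref{eq:free}.

Second, we show that $\tau\le\hat\lambda\le\lambda_\ast$ on $\mathcal A$. If $\lambda_1\le\lambda<\tau$, then by \eqref{eq:over} the proportion $v$ with $\hat r_\lambda(S)>r^\ast$ satisfies
\[
\delta/2\le U_2\le v\le1-U_1\le1-\delta/2 .
\]
Lemma~\ref{lem:pairs} gives $\hat D(\lambda)\ge(\delta/2)(1-\delta/2)>\eta$, so the search does not stop before $\tau$. The same lemma gives $\hat D(\lambda_\ast)\le m^2U_3\le\delta/4<\eta$, so the search stops no later than $\lambda_\ast$.

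Finally, on $\mathcal A$, overestimation implies $T>\hat\lambda\ge\tau$. Underestimation implies $\hat r^b_{\lambda_u}<r^\ast$, because $\hat\lambda\le\lambda_u$. Therefore
\[
\PP(\hat r^b_{\hat\lambda}\ne r^\ast)\le\PP(T>\tau)+\PP(\hat r^b_{\lambda_u}<r^\ast)+\PP(\mathcal A^c)\le\frac{3\delta}{4}+2\varepsilon+\PP(\mathcal A^c),
\]
which proves \eqref{eq:free}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Suppose that $n\delta^2<432m^2b$. Since $1\le m\le\rx\wedge q$, the last term subtracted in \eqref{eq:main} is at least $6e^{-1/24}>1$, and there is nothing to prove. Otherwise, since $\rho\le3b/n$, the last term of \eqref{eq:free} is at most
\[
\frac{36m^2\rho}{\delta}\le\frac{108m^2b}{n\delta}\le\frac\delta4 .
\]
Thus $\PP(\hat r^b_{\hat\lambda}\ne r^\ast)\le\delta+2\varepsilon$, which implies \eqref{eq:main}.

Under the asymptotic conditions, $\delta\to0$, $m^2\varepsilon=o(\delta)$ and $\rho=o(\delta)$. Hence $32m^2\varepsilon\le\delta<1/2$ for large $n$, and every term of \eqref{eq:free} tends to zero. \qed

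\section{The Two Implicit Conditions}\label{app:examples}

This appendix is not used in the proofs. It shows that neither of the conditions discussed after Theorem~\ref{thm:main} can be omitted.

Let $b=p=2$ and $q=n$. Let $X_i=(1,W_i)^T$, with independent standard normal $W_i$, and let $E$ satisfy Assumption~\ref{as:noise}. Let the only nonzero entry of $C$ be $C_{11}=\sqrt2(1+\theta)\sigma s$. Then $r^\ast=1$, $\rx=\rxb=m=2$ almost surely, and $d_1(X^bC)=2(1+\theta)\sigma s$. The asymptotic conditions hold with $\alpha=\beta=1/2$, so we take $\delta=n^{-1/4}$. For $K\le2$, the right side of \eqref{eq:main} tends to one. For large $n$, both examples below satisfy all the printed hypotheses of the original theorem.

\medskip\noindent\textit{The grid.} Use complete subsampling and $\Lambda=\{\lambda_1\}$, with $\lambda_1\ge\lambda_l$ so large that $\PP(\hat r^b_{\lambda_1}=0)\ge1/2$. The rank is then recovered with probability at most $1/2$.

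\medskip\noindent\textit{The number of subsamples.} Take $\Lambda=\{\lambda_l,\lambda_u\}$ and $N=\lceil192/\delta\rceil+1$, so that $\delta\ge48m^2/(N-1)$. Let the final subsample be $\{1,2\}$. Since $N^2=o(n)$, the sets $\{1,2\},S_1,\ldots,S_N$ are pairwise disjoint with probability tending to one. Given disjoint sets, the $N+1$ subsamples are independent. Here $P^b$ is the identity and $Y^b$ has a density, so $T$ has a continuous distribution. By \eqref{eq:over}, each subsample therefore has estimated rank $2$ at $\lambda_l$ with probability exactly $1-\delta$. If all of them do, then $\hat D(\lambda_l)=0$ and the method returns the rank $2$. Hence
\[
\liminf_{n\to\infty}\PP(\hat r^b_{\hat\lambda}\ne r^\ast)\ge\lim_{n\to\infty}(1-\delta)^{N+1}=e^{-192}>0 .
\]
This constant has no practical significance, but it rules out both \eqref{eq:main} and consistency.

\end{document}
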